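# The Reliability Function of Variable-Length Wyner–Ziv Source-Channel Coding with Feedback near the Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless source is sent over a discrete memoryless channel of positive capacity by a variable-length code with output feedback. Truong and Tan found that the excess-distortion exponent then grows linearly above the optimal distortion $D_0$. We determine when this survives side information at the decoder, assuming that any two source letters can produce a common side-information letter. The answer depends on a single-letter variance $\sigma^2$. If $\sigma>0$, the reliability function is asymptotic to $(D-D_0)^2/(2\sigma^2)$ as $D\downarrow D_0$, even over a noiseless channel. If $\sigma=0$, $D_0>0$ and Burnashev's constant is finite, it is of linear order. For full-support sources and ordinary distortion measures, $\sigma=0$ exactly when common reconstruction costs nothing. If $\sigma>0$ and the side information is independent of the source, so that it enters only through the distortion measure, we find the reliability function exactly on an interval.

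**Index Terms.** Variable-length codes, Feedback, Wyner–Ziv coding, Common reconstruction, Reliability function.

## I. Introduction

Burnashev [1] proved that variable-length feedback codes of rate $R$ over a discrete memoryless channel (DMC) have optimal error exponent $B(1-R/C)$. Here $C$ is the capacity and $B$ is the largest divergence between two rows of the channel matrix. Truong and Tan [2] carried this law over to lossy source-channel coding: for $0<R(D)<C$, the optimal excess-distortion exponent is $B(1-R(D)/C)$. Their code, a variant of the Yamamoto–Itoh scheme [3], relies on the encoder being able to compute the decoder's reconstruction and reject it when it is poor.

We ask how much of this result remains when the decoder has side information. The optimal distortion is then $D_0=D_{\rm WZ}(C)$, where $D_{\rm WZ}$ is the Wyner–Ziv distortion-rate function [4], [5]. The natural guess for the exponent is $B(1-R_{\rm WZ}(D)/C)$. We prove a lower bound on the excess-distortion probability which shows that this guess can be wrong even in its order of growth. A matching code identifies the true leading term.

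### A. Related Works

Berlin et al. [6] gave a short converse for Burnashev's exponent. Kostina, Polyanskiy and Verdú [7] studied variable-length lossy transmission at a fixed excess-distortion probability. Guo and Kostina [8] treated the reliability of lossless transmission of streaming sources.

For fixed-length Wyner–Ziv codes, Kelly and Wagner [9] bounded the error exponent from both sides, Watanabe [10] found the strong converse exponent, and Zhou [11] obtained second-order asymptotics. The converse in [9] replaces the source law by one that needs a higher rate. That argument does not apply to variable-length codes, which may notice the change and transmit for longer. We are not aware of an earlier tight bound on the variable-length exponent with decoder side information. Steinberg [12] introduced common reconstruction, in which the encoder must be able to reproduce the decoder's output.

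Our single-letter expressions use divergences between laws with two prescribed marginals. These come from Han's achievability bound for distributed hypothesis testing [13], which Shalaby and Papamarcou [14] showed to be tight at zero rate under a positivity condition. Converses for that testing problem at positive rates appear in [15], [16].

### B. Main Contributions

1. The main contribution is a single-letter converse, valid for every positive exponent under the overlap condition (1) below. We change the joint law of the source and the side information one letter at a time, in a way that neither terminal can detect.
2. We match this converse to leading order near $D_0$. This gives the law $(D-D_0)^2/(2\sigma^2)$ whenever $\sigma>0$. For full-support sources and ordinary distortion measures, we show that $\sigma>0$ exactly when common reconstruction is strictly suboptimal.
3. When the side information is independent of the source and $\sigma>0$, a second code attains the converse exactly for all small exponents.

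### C. Organization of the Paper

Section II defines the problem and Section III states the theorems. Sections IV and V contain the codes and the converse. The appendices analyze the single-letter expressions.

### D. Notational Conventions

Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|$ is total variation distance (half the $\ell_1$ distance). For a distribution $\pi$ and a kernel $T$, the joint law is $\pi\times T$ and the output law is $\pi T$. Inequalities between distributions hold entrywise. We use standard facts about types from [17].

## II. Problem Setting

### A. Basic Definitions

All alphabets are finite. The source and side-information pairs $(V_i,S_i)$ are i.i.d. with law $P_V\times T$, and the marginals $P_V$ and $P_S$ have full support. We assume throughout that

$$
w:=\min_{v,v'}\sum_s T(s|v)T(s|v')>0. \tag{1}
$$

This covers every strictly positive $T$, erased side information, and the absence of side information.

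The distortion measure $d:\mathcal V\times\mathcal S\times\hat{\mathcal V}\to[0,d_{\max}]$ satisfies $\min_{\hat v}d(v,s,\hat v)=0$ for all $(v,s)$. We call it *ordinary* if it does not depend on $s$. Write $d_N=\frac1N\sum_{i=1}^N d(V_i,S_i,\hat V_i)$.

The DMC $W$ has capacity $C>0$, and every output letter is reachable. Let $P_X^*$ achieve capacity and let $q=P_X^*W$. Then $q$ is strictly positive and $D(W(\cdot|x)\|q)\le C$ for all $x$. Define the positive, possibly infinite, constants

$$
B:=\max_{x,x'}D(W(\cdot|x)\|W(\cdot|x')),\qquad \tilde C:=\max_x D(q\|W(\cdot|x)).
$$

**Definition 1.** A *variable-length code with feedback and decoder side information* consists of

- encoders $X_n=f_n(V^N,Y^{n-1})$, $n\ge1$;
- a stopping time $\tau_N$ of the filtration $\{\sigma(S^N,Y^n)\}_{n\ge0}$;
- a reconstruction $\hat V^N=g_{\tau_N}(S^N,Y^{\tau_N})$.

As in [2], the feedback link carries the channel outputs. The decision to stop may use the side information.

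**Definition 2.** An exponent $E$ is *achievable at distortion level $D$* if some sequence of codes satisfies

$$
\limsup_{N\to\infty}\frac{\mathbb E\tau_N}{N}\le1,\qquad \liminf_{N\to\infty}-\frac1N\ln\mathbb P(d_N>D)\ge E .
$$

The *reliability function* $E^*(D)$ is the supremum of these $E$. Its generalized inverse is $D^*(E):=\inf\{D: E\text{ is achievable at }D\}$.

By a diagonal argument, the set of exponents achievable at $D$ is closed.

**Definition 3.** An *$(n,N)$ erasure code* consists of encoders $f_1,\dots,f_n$ as above, an acceptance event $\mathcal A$, and a reconstruction $\hat V^N$. Both $\mathcal A$ and $\hat V^N$ are determined by $(S^N,Y^n)$. The *exponent* of a sequence of such codes at level $D$ is $\liminf_N-\frac1N\ln\mathbb P(\mathcal A,\,d_N>D)$.

### B. Test Channels

A *test channel* is a finite random variable $U$ such that $U-V-S$ is a Markov chain. Its *rate* is $I(U;V|S)=I(U;V)-I(U;S)$. A *rule* is a map $\phi:\mathcal U\times\mathcal S\to\hat{\mathcal V}$, and we write $d_\phi(u,v,s)=d(v,s,\phi(u,s))$. Let

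$$
\mathcal Q(U,E):=\{Q_{UVS}:\ Q_{UV}=P_{UV},\ Q_{US}=P_{US},\ D(Q\|P_{UVS})\le E\}.
$$

With infima over test channels of rate at most $R$, define

$$
\underline D(R,E):=\inf_U\max_{Q\in\mathcal Q(U,E)}\min_\phi\mathbb E_Q d_\phi,\qquad
\overline D(R,E):=\inf_U\min_\phi\max_{Q\in\mathcal Q(U,E)}\mathbb E_Q d_\phi .
$$

At $E=0$ both equal $D_{\rm WZ}(R)$, which is convex and nonincreasing in $R$. Put $D_0:=D_{\rm WZ}(C)$. A pair $(U,\phi)$ is *optimal* if its rate is at most $C$ and $\mathbb E d_\phi=D_0$.

**Definition 4.** The *residual variance* is

$$
\sigma^2:=\min_{(U,\phi)\text{ optimal}}\ \min_{a,a'}\ \mathbb E\Big[\big(d_\phi(U,V,S)-a(U,V)-a'(U,S)\big)^2\Big], \tag{2}
$$

where $a$ and $a'$ range over real functions. The outer minimum is attained (Lemma 11).

For an ordinary distortion measure, Steinberg's common-reconstruction function is

$$
D_{\rm CR}(R):=\min\{\mathbb E d(V,\hat V):\ \hat V-V-S,\ I(\hat V;V|S)\le R\}.
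$$

We often describe a test channel by the law $\omega$ of its posterior $\pi=P_{V|U}(\cdot|U)$. Every finitely supported $\omega$ with mean $P_V$ arises in this way, and its rate is $\sum_\pi\omega(\pi)\rho(\pi)$, where

$$
\rho(\pi):=D(\pi\|P_V)-D(\pi T\|P_S).
$$

For a nonnegative measure $Q$ on $\mathcal V\times\mathcal S$, define the Bayes risk

$$
\beta(Q):=\sum_s\min_{\hat v}\sum_v Q(v,s)\,d(v,s,\hat v).
$$

It is concave, monotone and positively homogeneous. A rule that minimizes the expected distortion under a given law is called a *Bayes rule* for that law.

## III. Main Results

All three theorems assume (1) and $C>0$.

**Theorem 1.**

(a) If $\sigma>0$, then for every DMC, including those with $B=\infty$,

$$
\lim_{D\downarrow D_0}\frac{E^*(D)}{(D-D_0)^2}=\frac1{2\sigma^2}.
$$

(b) If $\sigma=0$, $D_0>0$ and $B<\infty$, then $E^*(D)=\Theta(D-D_0)$ as $D\downarrow D_0$.

(c) If $d$ is ordinary and $T$ is strictly positive, then $\sigma=0$ if and only if $D_{\rm CR}(C)=D_{\rm WZ}(C)$.

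**Theorem 2.** For every $E>0$,

$$
D^*(E)\ge\underline D(C,E). \tag{3}
$$

If $0<E<C$, then

$$
D^*(E)\le\overline D(C-E,E). \tag{4}
$$

If $0<E<B<\infty$, then

$$
D^*(E)\ge D_{\rm WZ}\big(C(1-E/B)\big). \tag{5}
$$

**Theorem 3.** Suppose that $V$ and $S$ are independent and $\sigma>0$. Then there is $E_0>0$ such that

$$
D^*(E)=\underline D(C,E)=\overline D(C,E)\qquad\text{for }0<E\le E_0 .
$$

*Proofs.* Theorem 2 follows from Propositions 5 and 10. Theorems 1 and 3 are proved in Appendices B and C. ∎

We comment on these statements.

1. Given the quantizer codeword, the encoder can check the empirical mean of any function of $(U,V)$. The decoder can check that of any function of $(U,S)$. The variance (2) measures the part of the distortion that neither can check. Theorem 1(a) says that no code controls this part better, to leading order, than the law of large numbers does.

2. *The doubly symmetric binary source shows both regimes.* Let $V$ be a uniform bit, let $T$ be binary symmetric with crossover probability $p\in(0,1/2)$, and use Hamming distortion. For a posterior $x=\mathbb P(V=1|U)$,
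$$
\rho(x)=h\big(x(1-p)+(1-x)p\big)-h(x),
$$
and the Bayes risk is $\min\{x,1-x,p\}$. By [4], $R_{\rm WZ}$ is the lower convex envelope of $\rho$ on $[0,p]$ and the point $(p,0)$. Let $(d_c,R_c)$ be the point of tangency and let $\lambda=R_c/(p-d_c)$. Since $\rho$ is strictly convex and vanishes only at $1/2$,
$$
\rho(x)+\lambda\min\{x,1-x,p\}\ge\lambda p,
$$
with equality only at $d_c$, $1-d_c$ and $1/2$.

   If $C<R_c$, then $C+\lambda D_0=\lambda p$. Every optimal test channel therefore uses only these three posteriors and gives mass $1-C/R_c$ to the last. At the first two, the Bayes rule ignores $S$ and the residual is zero. At the last, $d_\phi=\mathbf 1\{V\ne S\}$, which is independent of $V$ and independent of $S$. Hence
$$
E^*(D)\sim\frac{(D-D_0)^2}{2p(1-p)(1-C/R_c)}\qquad(0<C<R_c).
$$
For $R_c\le C<h(p)$, the rule $\hat V=U$ is optimal, so the exponent is of linear order when $B<\infty$.

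3. The encoder that proves (4) never looks at the channel outputs. When $\sigma>0$, a stop signal is therefore as good as full output feedback to leading order.

4. Theorem 3 covers weights known only to the decoder, a model studied in [18]. For example, let $V$ and $S$ be independent uniform bits, let $d=s\,\mathbf 1\{v\ne\hat v\}$, and let $C=\ln2-h(\delta)$ with $0<\delta<1/2$. By strict concavity of $h$, the optimal posteriors are $\delta$ and $1-\delta$. With $\hat V$ the likelier bit, the residual is $(S-\frac12)(\mathbf 1\{V\ne\hat V\}-\delta)$. Thus $\sigma^2=\delta(1-\delta)/4>0$.

5. For $B<\infty$ and $0<R_{\rm WZ}(D)<C$, inequality (5) gives $E^*(D)\le B(1-R_{\rm WZ}(D)/C)$. Without side information this is the converse of [2]. Table I compares the regimes.

| Setting | $E^*(D)$ just above $D_0$ | Reference |
|---|---|---|
| No side information | $B(1-R(D)/C)$ | [2] |
| $D_{\rm CR}(C)=D_{\rm WZ}(C)$ | $\Theta(D-D_0)$ | Theorem 1 |
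| $D_{\rm CR}(C)>D_{\rm WZ}(C)$ | $(1+o(1))(D-D_0)^2/(2\sigma^2)$ | Theorem 1 |

*Table I. Ordinary distortion, strictly positive $T$, $D_0>0$ and $B<\infty$.*

## IV. Achievability Proof

It is enough to construct erasure codes, by the usual link between erasures and decision feedback [19].

**Lemma 4.** Suppose that a sequence of $(n,N)$ erasure codes with $n\le N$ has $\mathbb P(\mathcal A)\to1$ and exponent at least $E<\infty$ at level $D\ge0$. Then $E$ is achievable at $D$.

*Proof.* Since $C>0$, there is an integer $c_0$ such that, for large $N$, a block code of length $c_0N$ conveys $V^N$ with maximal error probability at most $e^{-NE}$. The encoder sends this code after time $n$. On $\mathcal A$, the decoder stops at time $n$. Otherwise it stops at time $n+c_0N$, decodes $V^N$, and outputs a reconstruction of zero distortion for the decoded sequence. Then $\mathbb E\tau_N\le N+o(N)$, and the second stage adds at most $e^{-NE}$ to the excess-distortion probability. ∎

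The first code uses Tuncel's joint decoding without explicit binning [20], together with Han's typicality tests [13].

**Proposition 5 (Achievability).** Inequality (4) holds.

*Proof.* Fix $U$ of rate at most $C-E$, a rule $\phi$, and $D>\max_{Q\in\mathcal Q(U,E)}\mathbb E_Qd_\phi$. Fix $\varepsilon>0$, and then a sufficiently small $\eta>0$.

*Step 1: The code.* Let $M=\lceil e^{N(I(U;V)+\varepsilon)}\rceil$. Independently draw $u(1),\dots,u(M)$ from $P_U^N$ and $x(0),\dots,x(M)$ from $(P_X^*)^N$. The encoder finds the first index $\mathsf m\ge1$ for which the type of $(u(\mathsf m),V^N)$ is within $\eta$ of $P_{UV}$. If there is none, it sets $\mathsf m=0$. It sends $x(\mathsf m)$.

An index $m\ge1$ *passes* if the type of $(u(m),S^N)$ is within $2\eta$ of $P_{US}$ and

$$
\sum_{t=1}^N\ln\frac{W(Y_t|x_t(m))}{q(Y_t)}\ge N(C-\varepsilon). \tag{6}
$$

The decoder accepts if some index passes. It takes the first such $m$ and outputs $\hat V_i=\phi(u_i(m),S_i)$. By the covering lemma and the law of large numbers, $\mathsf m\ge1$ and $\mathsf m$ passes with probability tending to one. Hence $\mathbb P(\mathcal A)\to1$.

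*Step 2: A wrong index passes.* A fixed $m$ meets the type condition with probability at most $e^{-N(I(U;S)-\varepsilon)}$ for large $N$. Now condition on $V^N$, $S^N$ and all the $u$-codewords. If $m\ne\mathsf m$, then $x(m)$ is independent of $Y^N$, so Markov's inequality bounds the probability of (6) by $e^{-N(C-\varepsilon)}$. Thus some $m\ne\mathsf m$ passes with probability at most $2e^{-N(E-3\varepsilon)}$.

*Step 3: The right index gives excess distortion.* In this case the type $Q$ of $(u(\mathsf m),V^N,S^N)$ satisfies

$$
\|Q_{UV}-P_{UV}\|\le\eta,\qquad\|Q_{US}-P_{US}\|\le2\eta,\qquad\mathbb E_Qd_\phi>D.
$$

Given $V^N$ and the codebook, such a type has probability at most $e^{-ND(Q\|Q_{UV}\times T)}$. For small $\eta$, every such $Q$ has $D(Q\|Q_{UV}\times T)\ge E$. Otherwise compactness and lower semicontinuity would give $Q\in\mathcal Q(U,E)$ with $\mathbb E_Qd_\phi\ge D$, contrary to the choice of $D$. This event therefore has exponent at least $E$.

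*Step 4: Conclusion.* Some codebook has both $\mathbb P(\mathcal A^c)$ and $\mathbb P(\mathcal A,d_N>D)$ at most three times their ensemble means. By Lemma 4, $E-3\varepsilon$ is achievable at $D$. Let $\varepsilon\downarrow0$. ∎

The second code removes the rate penalty in (4) when no binning is needed. It has no control phase. It reports errors by Kudryashov's implicit signalling [21], as used for unequal error protection in [22], [23]. An early error is unlikely to go unnoticed, and a late error affects few source letters.

**Proposition 6.** Let $U$ be a test channel with $I(U;V)<C$, let $\phi$ be a rule, and let $0<\theta<\tilde C/d_{\max}$. Put

$$
\Lambda:=\max\{\theta\,\mathbb E_Qd_\phi-D(Q\|P_{UVS}):\ Q_{UV}=P_{UV},\ Q_{US}=P_{US}\}\ge0 .
$$

Then $D^*(E)\le(E+\Lambda)/\theta$ for all $E>0$.

*Proof.* Fix $\varepsilon>0$, an integer $\ell$, a rate $R\in(I(U;V),C)$, and a sufficiently small $\eta>0$. Cut both the source and time into $\ell$ segments of length $m=\lfloor N/\ell\rfloor$. Leftover source letters are reconstructed arbitrarily.

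*Step 1: The code.* Take a quantizer of rate $R$ that, with probability tending to one, finds a codeword whose joint type with the source segment is within $\eta$ of $P_{UV}$. Send its index, or an arbitrary index if it finds none, by a constant-composition channel code. Choose this code so that its maximal error probability vanishes and its composition tends to $P_X^*$.

A segment *fails* if quantization fails or its index is decoded wrongly. Through feedback, the encoder knows this by the end of the segment. After the first failure it sends only a letter $x_{\rm a}$ attaining $\tilde C$.

The decoder applies two tests in every segment. The output type must be within $\eta$ of $q$. The joint type of the decoded codeword and the side information must be within $2\eta$ of $P_{US}$. If all tests succeed, the decoder accepts and applies $\phi$. By the law of large numbers, $\mathbb P(\mathcal A)\to1$.

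*Step 2: An exponential moment.* We bound $\mathbb E[e^{\theta Nd_N}\mathbf 1_{\mathcal A}]$. Condition on the source and the channel outputs. These determine the decoded codewords and the first failure, while $S^N$ still has law $T^N(\cdot|V^N)$. The conditional expectation therefore factorizes over segments.

By type counting and semicontinuity, as in Proposition 5, each segment before the first failure contributes at most $e^{m(\Lambda+\varepsilon)}$. Every other segment contributes at most $e^{m\theta d_{\max}}$.

Given the past, each segment after the first failure passes the output test with probability at most $e^{-m\theta d_{\max}}$, because $\theta d_{\max}<D(q\|W(\cdot|x_{\rm a}))$. Summing over the position of the first failure, including the case of no failure, gives

$$
\mathbb E[e^{\theta Nd_N}\mathbf 1_{\mathcal A}]\le(\ell+1)\exp\{N(\Lambda+\varepsilon)+(m+\ell)\theta d_{\max}\}.
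$$

By Markov's inequality, the exponent at level $D$ is at least $\theta D-\Lambda-\varepsilon-\theta d_{\max}/\ell$. Apply Lemma 4, and let $\varepsilon\downarrow0$ and $\ell\to\infty$. ∎

## V. Converse Proof

The decoder sees $(Y^n,S^N)$ and the encoder sees $(Y^n,V^N)$. We pass from the first view to the second by exchanging $S_i$ for $V_i$, one index at a time. At each exchange we may replace the conditional law of $(V_i,S_i)$ by any law with the same marginals. This preserves the law of each view, but it can raise the distortion.

The intermediate variables are those of the Csiszár–Körner sum identity [24], and the letter-by-letter construction is in the spirit of Marton's coupling [25]. The main difficulty is that the likelihood ratio of the change must concentrate for an arbitrary code. To ensure this, we carry a running histogram along the chain and condition on its final value. Conditioning on an event of subexponential probability is a device from [26], [27].

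Fix $R>0$ and a sequence of $(n,N)$ erasure codes with

$$
nC\le NR,\qquad\mathbb P(\mathcal A)\ge e^{-o(N)}. \tag{7}
$$

Define

$$
Z_i=(Y^n,V^i,S_{i+1}^N),\qquad U_i=(Y^n,V^{i-1},S_{i+1}^N),\qquad\pi_i=\mathbb P(V_i=\cdot\,|U_i).
$$

Thus $Z_{i-1}=(U_i,S_i)$ and $Z_i=(U_i,V_i)$. Given $(Y^n,V^N)$, the side information has law $T^N(\cdot|V^N)$. It follows that $Z_0,\dots,Z_N$ is a Markov chain, and that $(V_i,S_i)$ has conditional law $\pi_i\times T$ given $U_i$.

Fix $\varepsilon\in(0,1/2)$. All $o(\cdot)$ terms refer to $N\to\infty$ with $\varepsilon$ fixed. Let $[\pi]$ be obtained by rounding the entries of $\pi$ down to multiples of $\varepsilon/|\mathcal V|$ and normalizing. This map has a finite range $\mathcal N$, and

$$
\pi\ge(1-\varepsilon)[\pi],\qquad\|\pi-[\pi]\|\le\varepsilon. \tag{8}
$$

The positive entries of $[\pi]\times T$ are at least $c\varepsilon$, where $c$ is the smallest positive entry of $T$ divided by $|\mathcal V|$.

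Let $K_i$ be the histogram of the pairs $([\pi_j],S_j)$, $j\le i$, with $K_0=0$. It takes at most $M=(N+1)^{|\mathcal N||\mathcal S|}$ values. The increment $K_i-K_{i-1}$ is a function of $Z_{i-1}$, so

$$
(Z_{i-1},K_{i-1})\ \text{ and }\ (U_i,K_i,S_i)\ \text{ determine each other.} \tag{9}
$$

Choose $k$ with $\mathbb P(\mathcal A,K_N=k)\ge\mathbb P(\mathcal A)/M$, and put $\tilde{\mathbb P}=\mathbb P(\,\cdot\,|\mathcal A,K_N=k)$. Then $\tilde{\mathbb P}\le L\,\mathbb P$, where $L=M/\mathbb P(\mathcal A)=e^{o(N)}$. Write $\tilde{\mathbb E}$ for expectation under $\tilde{\mathbb P}$.

Let $J_i$ be the conditional law of $(V_i,S_i)$ given $(U_i,K_i)$ under $\tilde{\mathbb P}$. Since $\mathcal A$ is determined by $Z_0$, the Markov property gives

$$
\tilde{\mathbb P}(V_i=v|Z_0,V^{i-1})\ \propto\ \mathbb P(V_i=v|Z_{i-1})\;\mathbb P\big(K_N=k\,\big|\,Z_i=(U_i,v),K_i\big).
$$

The right side depends on the past only through $(U_i,K_i,S_i)$. Hence

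$$
\tilde{\mathbb P}(V_i=\cdot\,|Z_0,V^{i-1})=J_i(\cdot|S_i). \tag{10}
$$

The first lemma shows that the conditioning and the histogram hardly alter the one-letter laws. It is the only place where (1) is used.

**Lemma 7.** We have $\frac1N\sum_{i=1}^N\tilde{\mathbb E}\|J_i-\pi_i\times T\|\to0$.

*Proof.* Write $J_i^\circ=\pi_i\times T$. Since $\tilde{\mathbb P}\ll\mathbb P$, we have $J_i\ll J_i^\circ$ almost surely. Define the nonnegative conditional divergences

$$
x_i=\tilde{\mathbb E}\ln\frac{J_i(V_i|S_i)}{J_i^\circ(V_i|S_i)},\qquad y_i=\tilde{\mathbb E}\ln\frac{J_i(S_i|V_i)}{T(S_i|V_i)}.
$$

By (10) and the chain rule, $\sum_ix_i\le D(\tilde{\mathbb P}\|\mathbb P)\le\ln L$.

Next let

$$
\Phi_i=\tilde{\mathbb E}\ln\frac{\tilde{\mathbb P}(Z_i,K_i)}{\mathbb P(Z_i)}=D(\tilde{\mathbb P}_{Z_i}\|\mathbb P_{Z_i})-H_{\tilde{\mathbb P}}(K_i|Z_i)\in[-\ln M,\ln L].
$$

Expanding $D(J_i\|J_i^\circ)$ in both orders, and then using (9), gives

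$$
y_i-x_i=\tilde{\mathbb E}\big[D(J_{i,S}\|\pi_iT)-D(J_{i,V}\|\pi_i)\big]=\Phi_{i-1}-\Phi_i .
$$

Therefore $\sum_iy_i\le\ln(L^2M)=o(N)$.

It remains to pass from the two conditional laws to the joint law. Take any $J\ll J^\circ=\pi\times T$, and let

$$
e_1=\|J-J_S\times J^\circ_{V|S}\|,\qquad e_2=\|J-J_V\times T\|.
$$

On the support of $\pi$, consider the kernel $G(v'|v)=\sum_sT(s|v)J^\circ(v'|s)$. It preserves $\pi$. Since $J^\circ(v'|s)\ge\pi(v')T(s|v')$, condition (1) gives $G(v'|v)\ge w\pi(v')$. Consequently

$$
\|J_VG-\pi\|\le(1-w)\|J_V-\pi\|.
$$

Also $\|J_VG-J_V\|\le e_1+e_2$. Hence $\|J_V-\pi\|\le(e_1+e_2)/w$, and

$$
\|J-J^\circ\|\le e_2+(e_1+e_2)/w.
$$

For $J=J_i$, Pinsker's inequality gives $\tilde{\mathbb E}e_1^2\le x_i/2$ and $\tilde{\mathbb E}e_2^2\le y_i/2$. Average over $i$ and apply Jensen's inequality. ∎

Let $\omega(\pi)=\frac1N\sum_sk(\pi,s)$ for $\pi\in\mathcal N$, and let $\bar\pi$ be the mean of $\omega$. Let $\varpi$ be the modulus of continuity of $\rho$ in total variation. The next lemma says that $\omega$ is nearly a test channel of rate at most $R$.

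**Lemma 8.** We have

$$
\frac12\sum_{\pi,s}\Big|\frac{k(\pi,s)}N-\omega(\pi)(\pi T)(s)\Big|\le\varepsilon+o(1), \tag{11}
$$

$$
\|\bar\pi-P_V\|\le\varepsilon+o(1), \tag{12}
$$

$$
\sum_\pi\omega(\pi)\rho(\pi)\le R+\varpi(\varepsilon)+o(1). \tag{13}
$$

*Proof.* Under $\tilde{\mathbb P}$ we have $K_N=k$ almost surely. Therefore

$$
k(\pi,s)=\sum_i\tilde{\mathbb E}\big[\mathbf 1\{[\pi_i]=\pi\}J_{i,S}(s)\big],\qquad\omega(\pi)=\frac1N\sum_i\tilde{\mathbb P}([\pi_i]=\pi).
$$

Lemma 7 and (8) now give (11). They also show that $\bar\pi$ is within $\varepsilon+o(1)$ of $\frac1N\sum_i\tilde{\mathbb P}_{V_i}$. This average tends to $P_V$, because $\sum_iD(\tilde{\mathbb P}_{V_i}\|P_V)\le\ln L$. This proves (12).

For (13), put

$$
\Psi_i=\tilde{\mathbb E}\ln\frac{\tilde{\mathbb P}(Z_i,K_i)}{q^n(Y^n)\prod_{j\le i}P_V(V_j)\prod_{j>i}P_S(S_j)} .
$$

By (9),

$$
\Psi_i-\Psi_{i-1}=\tilde{\mathbb E}\big[D(J_{i,V}\|P_V)-D(J_{i,S}\|P_S)\big]. \tag{14}
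$$

We have $\Psi_0\ge0$ and

$$
\Psi_N\le\ln L+\tilde{\mathbb E}\sum_{t=1}^n\ln\frac{W(Y_t|X_t)}{q(Y_t)}.
$$

Under $\mathbb P$, the terms of this sum are bounded, and each has conditional mean at most $C$ given $(V^N,Y^{t-1})$. For any $\xi>0$, Azuma's inequality shows that the sum exceeds $N(R+\xi)$ with exponentially small probability. The same holds under $\tilde{\mathbb P}\le L\mathbb P$. Hence $\Psi_N\le NR+o(N)$.

The expression inside the expectation in (14) is a uniformly continuous function of $J_i$, and it equals $\rho(\pi_i)$ at $\pi_i\times T$. Summing (14) and applying Lemma 7 gives $\frac1N\sum_i\tilde{\mathbb E}\rho(\pi_i)\le R+o(1)$. With (8), this proves (13). ∎

**Proposition 9.** If erasure codes satisfying (7) have exponent at least $E>0$ at level $D$, then $D\ge\underline D(R,E)$.

*Proof.* Fix $\alpha\in(0,1/4)$. We take $\varepsilon<\alpha$ sufficiently small, depending on $\alpha$, $R$, $E$ and the source, and then take $N$ large.

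*Step 1: One-letter couplings.* Let $\pi'=(P_V-(1-\alpha)\bar\pi)/\alpha$. By (12), $\pi'$ is a distribution within $2\varepsilon/\alpha$ of $P_V$. Mix $\omega$, with weight $1-\alpha$, and an atom at $\pi'$, with weight $\alpha$. The result has mean $P_V$, so it is a test channel. By (13), its rate is at most

$$
(1-\alpha)\big(R+\varpi(\varepsilon)+o(1)\big)+\alpha\,\varpi(2\varepsilon/\alpha)\le R .
$$

Apply the definition of $\underline D(R,E)$ to this test channel. For each $\pi$ in the support of $\omega$, we obtain a law $Q_\pi$ with the same marginals as $\pi\times T$, such that

$$
\sum_\pi\omega(\pi)D(Q_\pi\|\pi\times T)\le\frac E{1-\alpha},\qquad\sum_\pi\omega(\pi)\beta(Q_\pi)\ge\underline D(R,E)-\alpha d_{\max}. \tag{15}
$$

Let $\delta(\pi,s)$ be the divergence of $Q_\pi(\cdot|s)$ from $(\pi\times T)(\cdot|s)$, with $\delta(\pi,s)=0$ if $(\pi T)(s)=0$. Then $0\le\delta\le\ln\frac1{c\varepsilon}$. By (11) and (15),

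$$
\frac1N\sum_{\pi,s}k(\pi,s)\,\delta(\pi,s)\le\frac E{1-\alpha}+2\varepsilon\ln\frac1{c\varepsilon}. \tag{16}
$$

*Step 2: The new measure.* Call $i$ *good* if $J_i\ge(1-2\varepsilon)\,[\pi_i]\times T$. This event is determined by $(U_i,K_i)$. By (8), it holds whenever $\|J_i-\pi_i\times T\|\le c\varepsilon^2$. By Lemma 7, the expected fraction of good indices under $\tilde{\mathbb P}$ tends to one. Define

$$
J_i'=\begin{cases}J_i+(1-2\alpha)\big(Q_{[\pi_i]}-[\pi_i]\times T\big),&i\text{ good},\\ J_i,&\text{otherwise}.\end{cases}
$$

With $\zeta=(1-2\alpha)/(1-2\varepsilon)<1$, we have

$$
(1-\zeta)J_i\le J_i'\le\Big(1+\frac1{c\varepsilon}\Big)J_i. \tag{17}
$$

Thus $J_i'$ is a distribution with the same support and the same marginals as $J_i$. For good $i$ it also satisfies $J_i'\ge(1-2\alpha)Q_{[\pi_i]}$.

Define $\mathbb Q$ as follows. Draw $Z_0=(Y^n,S^N)$ from $\tilde{\mathbb P}$. Then, for $i=1,\dots,N$, draw $V_i$ from $J_i'(\cdot|S_i)$.

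We claim that each $(Z_i,K_i)$ has the same law under $\mathbb Q$ as under $\tilde{\mathbb P}$. This holds for $i=0$. If it holds for $i-1$, then by (9) the triple $(U_i,K_i,S_i)$ has the same law under both measures. Since $J'_{i,S}=J_{i,S}$, the conditional law of $(V_i,S_i)$ given $(U_i,K_i)$ under $\mathbb Q$ is $J_i'$. Since $J'_{i,V}=J_{i,V}$, the claim follows for $i$.

*Step 3: The distortion under $\mathbb Q$.* The letter $\hat V_i$ is a function of $Z_0$. Under $\mathbb Q$ it is therefore conditionally independent of $V_i$ given $(U_i,K_i,S_i)$. Hence

$$
\mathbb E_{\mathbb Q}\,d(V_i,S_i,\hat V_i)\ge\tilde{\mathbb E}\,\beta(J_i')\ge(1-2\alpha)\,\tilde{\mathbb E}\big[\beta(Q_{[\pi_i]})\mathbf 1\{i\text{ good}\}\big].
$$

Averaging over $i$ and using (15), we get

$$
\mathbb E_{\mathbb Q}\,d_N\ge\underline D(R,E)-3\alpha d_{\max}-o(1). \tag{18}
$$

*Step 4: The likelihood ratio.* By (10),

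$$
\ln\frac{d\mathbb Q}{d\tilde{\mathbb P}}=\sum_{i=1}^N\ln\frac{J_i'(V_i|S_i)}{J_i(V_i|S_i)} .
$$

By (17), the terms are bounded uniformly in $N$. Under $\mathbb Q$, the conditional mean of the $i$th term given $(Z_0,V^{i-1})$ is $D(J_i'(\cdot|S_i)\|J_i(\cdot|S_i))$. This vanishes unless $i$ is good.

For good $i$, the laws $J_i'(\cdot|s)$ and $J_i(\cdot|s)$ are mixtures of one common law with $Q_{[\pi_i]}(\cdot|s)$ and $([\pi_i]\times T)(\cdot|s)$, respectively. In both mixtures the latter component has weight

$$
(1-2\alpha)\,([\pi_i]T)(s)/J_{i,S}(s)\le\zeta.
$$

By joint convexity of divergence, the conditional mean is at most $\zeta\,\delta([\pi_i],S_i)$.

By Step 2, $K_N=k$ almost surely under $\mathbb Q$. The conditional means therefore sum, on every path, to at most $\zeta N$ times the right side of (16). For small $\varepsilon$ this is at most $N(1-\alpha/2)E$. By Azuma's inequality, the log-likelihood ratio exceeds $N(1-\alpha/4)E$ with vanishing $\mathbb Q$-probability. It follows that

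$$
\mathbb Q(d_N>D)\le o(1)+e^{N(1-\alpha/4)E}\,L\,\mathbb P(\mathcal A,\,d_N>D)\to0 .
$$

Thus $\mathbb E_{\mathbb Q}d_N\le D+o(1)$. Combine this with (18) and let $\alpha\downarrow0$. ∎

We now return to variable-length codes. The proof of (5) treats the end of the transmission as a binary hypothesis test, as in [6].

**Proposition 10 (Converse).** Inequalities (3) and (5) hold.

*Proof.* Suppose that $E$ is achievable at $D$. Fix $\eta\in(0,1)$ and let $n=\lfloor(1+\eta)N\rfloor$. Run the encoder for $n$ steps, whether or not the decoder has stopped, and put $\mathcal A=\{\tau_N\le n\}$. By Markov's inequality, $\liminf\mathbb P(\mathcal A)\ge\eta/(1+\eta)$. These erasure codes have exponent at least $E$, so Proposition 9 gives $D\ge\underline D((1+\eta)C,E)$. Letting $\eta\downarrow0$ and using Lemma 11(b) proves (3).

Now let $E<B<\infty$, so that all entries of $W$ are positive. Let $t=\lfloor N(1-\eta)E/B\rfloor$ and $m=n-t$. Consider a randomized decoder that sees only $(S^N,Y^m)$. It draws $\bar V^N$ from the posterior of $V^N$ and simulates the last $t$ channel uses with source $\bar V^N$. It then applies the erasure decoder above. Its acceptance probability is still $\mathbb P(\mathcal A)$.

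Let $\mathbb P'$ be the law of this experiment. Let $\mathbb P''$ be the law obtained when the simulation is driven by the true $V^N$ instead. Then $\mathbb P''(\mathcal A,d_N>D)=\mathbb P(\mathcal A,d_N>D)$.

The variable $\ln(d\mathbb P'/d\mathbb P'')$ is a sum of $t$ bounded terms, each with conditional mean at most $B$ under $\mathbb P'$. By Azuma's inequality, for some $c'>0$,

$$
\mathbb P'(\mathcal A,\,d_N>D)\le e^{-c'N}+e^{N(1-\eta/2)E}\,\mathbb P(\mathcal A,\,d_N>D)=:\epsilon_N,
$$

and $\epsilon_N$ decays exponentially. By averaging, some value $\xi$ of the decoder's random seed satisfies

$$
\mathbb P'(\mathcal A|\xi)-\frac{\mathbb P(\mathcal A)}{2\epsilon_N}\,\mathbb P'(\mathcal A,\,d_N>D|\xi)\ge\frac{\mathbb P(\mathcal A)}2 .
$$

Fixing it gives $(m,N)$ erasure codes with a positive exponent and acceptance probability bounded away from zero. Since $\underline D\ge D_{\rm WZ}$, Proposition 9 yields

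$$
D\ge D_{\rm WZ}\big(C(1+2\eta-(1-\eta)E/B)\big).
$$

Let $\eta\downarrow0$ to obtain (5). ∎

Inequality (3), and hence Theorem 1(a), also holds if the decoder may send the encoder messages that depend on $S^N$, provided that their transcript up to time $2N$ takes $e^{o(N)}$ values. To see this, choose the likeliest transcript up to time $n$ on $\{\tau_N\le n\}$. Build it into the encoder, and add to $\mathcal A$ the requirement that it occurs. Probabilities on this event are unchanged, and (7) still holds.

## VI. Conclusion

Under the overlap condition (1), decoder side information makes the reliability function quadratic near $D_0$ whenever $\sigma>0$. Its leading coefficient is then $1/(2\sigma^2)$, and it depends on the channel only through the capacity. In the setting of Table I, the linear growth found in [2] survives exactly when the encoder can know the reconstruction at no cost in distortion.

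We have not determined the slope in the linear regime, or the reliability function beyond leading order for dependent $V$ and $S$. We also do not know whether (1) can be removed from the converse.

## Appendix A: Preliminaries on Test Channels

Let $b(\pi)=\beta(\pi\times T)$. In the next display, $Q$ ranges over laws with the marginals of $\pi\times T$, and $\phi$ over maps $\mathcal S\to\hat{\mathcal V}$. For $\theta>0$, define

$$
\underline\gamma_\theta(\pi)=\max_Q\Big[\beta(Q)-\tfrac1\theta D(Q\|\pi\times T)\Big],\qquad
\overline\gamma_\theta(\pi)=\min_\phi\max_Q\Big[\mathbb E_Qd_\phi-\tfrac1\theta D(Q\|\pi\times T)\Big].
$$

Both functions take values in $[0,d_{\max}]$. The Gibbs variational inequality and Hoeffding's lemma give

$$
b\le\underline\gamma_\theta\le\overline\gamma_\theta\le b+\theta d_{\max}^2/8. \tag{19}
$$

Let $\underline\Gamma_\theta(R)$ and $\overline\Gamma_\theta(R)$ be the infima of their $\omega$-averages over test channels of rate at most $R$.

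**Lemma 11.**

(a) For $E>0$, $\underline D(R,E)=\inf_{\theta>0}[E/\theta+\underline\Gamma_\theta(R)]$. The same formula relates $\overline D$ and $\overline\Gamma_\theta$.

(b) For $E>0$ and $\alpha\in(0,1)$, replacing $R$ by $(1-\alpha)R$ increases each of these four functions by at most $\alpha d_{\max}$.

(c) In the definitions of $\underline\Gamma_\theta$, $\underline D$ and $\sigma^2$, one may take $|\mathcal U|\le|\mathcal V|+3$. The infima defining $\underline\Gamma_\theta$ and $\sigma^2$ are attained.

*Proof.* (a) For fixed $U$, or fixed $(U,\phi)$, we maximize a concave function of $Q$ under a convex divergence constraint. This constraint is strictly satisfied at $Q=P_{UVS}$, so Lagrange duality applies. The Lagrangian splits over the values of $U$. The multiplier $0$ is covered by $\theta\to\infty$, since the divergence is bounded on $\{Q\ll P_{UVS}\}$. Now exchange the infima.

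(b) Mix $\omega$ with an atom of weight $\alpha$ at $P_V$, and use (a).

(c) By Carathéodory's theorem, we can reweight $|\mathcal V|+3$ of the values of $U$ so as to preserve the mean posterior and any three further averages. For $\underline\Gamma_\theta$, preserve the rate and the average of $\underline\gamma_\theta$. By (a), the bound then holds for $\underline D$. For $\sigma^2$, preserve the rate, the distortion and the inner minimum in (2), which is also an average over $U$.

By compactness, it remains to check lower semicontinuity. For $\varepsilon>0$, every $\pi'$ close enough to $\pi$ satisfies $\pi'\ge(1-\varepsilon)\pi$. Given a maximizer $Q$ for $\pi$, use $\pi'\times T+(1-\varepsilon)(Q-\pi\times T)$ for $\pi'$. Monotonicity of $\beta$ and convexity of divergence give $\underline\gamma_\theta(\pi')\ge(1-\varepsilon)\underline\gamma_\theta(\pi)$. Likewise, if $P'_{UVS}\ge(1-\varepsilon)P_{UVS}$, the inner minimum in (2) under $P'$ is at least $1-\varepsilon$ times its value under $P$. ∎

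The next lemma explains why the order of the minimum and maximum does not matter to leading order.

**Lemma 12.** If $(U,\phi)$ and $(U,\phi')$ are both optimal, then $d_\phi=d_{\phi'}$ almost surely.

*Proof.* Fix $(u,s)$ of positive probability, and let

$$
\xi(v)=T(s|v)\big[d_\phi(u,v,s)-d_{\phi'}(u,v,s)\big].
$$

Both rules are Bayes rules, so $\sum_vP(u,v)\xi(v)=0$. For small $\eta>0$, split $u$ into two symbols with

$$
P(u_\pm,v)=\tfrac12P(u,v)\big(1\pm\eta\xi(v)\big).
$$

The rate is a smooth even function of $\eta$, so it rises by $O(\eta^2)$. Use $\phi'(u,s)$ at $(u_+,s)$, and use $\phi$ everywhere else. The distortion then falls by $\frac\eta2\sum_vP(u,v)\xi(v)^2$.

Since $C>0$, mixing with an atom of weight $O(\eta^2)$ at $P_V$ restores the rate constraint at a cost of $O(\eta^2)$ in distortion. Optimality therefore forces $\xi(v)=0$ whenever $P(u,v)>0$. ∎

## Appendix B: Proof of Theorem 1

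For a pair $(U,\phi)$, let $r=d_\phi-a-a'$ be the least-squares residual in (2). By orthogonality,

$$
\mathbb E[r|U,V]=\mathbb E[r|U,S]=0,\qquad\mathbb E[r\,d_\phi]=\mathbb Er^2. \tag{20}
$$

*Upper bound.* Take an optimal pair with $\mathbb Er^2=\sigma^2$, and let $0<E<C$. Independently, with probability $E/C$, replace $U$ by a new symbol on which $a=a'=r=0$. The resulting test channel $U'$ has rate at most $C-E$. Every $Q\in\mathcal Q(U',E)$ preserves the mean of $a+a'$, so

$$
\mathbb E_Qd_\phi\le D_0+\mathbb E_Qr+Ed_{\max}/C.
$$

If $\sigma=0$, then $\mathbb E_Qr=0$. If $\sigma>0$, the Gibbs inequality and $\mathbb Ee^{\theta r}\ge1$ give

$$
\theta\,\mathbb E_Qr\le E+\ln\mathbb Ee^{\theta r}=E+\theta^2\sigma^2/2+O(\theta^3),
$$

where the expectation on the right refers to the original pair. Take $\theta=\sqrt{2E}/\sigma$. In both cases,

$$
\overline D(C-E,E)\le D_0+\sigma\sqrt{2E}+O(E). \tag{21}
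$$

*Lower bound.* Suppose that $\sigma>0$. We show that

$$
\liminf_{E\downarrow0}\frac{\underline D(C,E)-D_0}{\sqrt{2E}}\ge\sigma. \tag{22}
$$

Take $E_j\downarrow0$ along which the lower limit is reached. By Lemma 11(c), there are test channels on one fixed alphabet, with joint laws $P_j$, that attain $\underline D(C,E_j)$ to within $E_j$. Pass to a subsequence with $P_j\to P_*$.

By (21), $\underline D(C,E_j)\to D_0$. Hence $P_*$, with any of its Bayes rules, forms an optimal pair. Let $r$ be the residual of one such pair, and let $\sigma_*^2=\mathbb E_{P_*}r^2\ge\sigma^2$.

Fix $\varepsilon\in(0,1)$. For large $j$ we have $P_j\ge(1-\varepsilon)P_*$. Put

$$
\theta_j=\sqrt{2E_j}/\sigma_*,\qquad Q_j=P_j+(1-\varepsilon)\theta_j\,r\,P_* .
$$

For large $j$ this is a distribution, and by (20) it has the same $(U,V)$ and $(U,S)$ marginals as $P_j$. By convexity,

$$
D(Q_j\|P_j)\le(1-\varepsilon)\,D\big((1+\theta_jr)P_*\,\|\,P_*\big)=(1-\varepsilon)\big(E_j+O(E_j^{3/2})\big)\le E_j .
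$$

There are finitely many rules and $Q_j\to P_*$. So for large $j$, a Bayes rule $\phi$ for $Q_j$ is also a Bayes rule for $P_*$. Lemma 12 and (20) then give

$$
\mathbb E_{Q_j}d_\phi=\mathbb E_{P_j}d_\phi+(1-\varepsilon)\theta_j\sigma_*^2\ge D_0+(1-\varepsilon)\sigma\sqrt{2E_j}.
$$

Letting $\varepsilon\downarrow0$ proves (22).

*Part (a).* By (3), (4), (21) and (22), $D^*(E)=D_0+(\sigma+o(1))\sqrt{2E}$ as $E\downarrow0$. Since $D^*$ is nondecreasing, inverting this relation proves (a).

*Part (b).* By (4) and (21), $D^*(E)\le D_0+O(E)$. The function $D_{\rm WZ}$ is convex, equals $D_0>0$ at $C$, and vanishes at $\ln|\mathcal V|$. Hence (5) gives

$$
D^*(E)\ge D_0+\frac{CD_0}{B\ln|\mathcal V|}\,E\qquad(0<E<B).
$$

Inverting the two bounds proves (b).

*Part (c).* Suppose that $D_{\rm CR}(C)=D_0$. Take $U=\hat V$ attaining $D_{\rm CR}(C)$, and $\phi(u,s)=u$. This pair is optimal and $d_\phi$ is a function of $(U,V)$, so $\sigma=0$.

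Conversely, suppose that $\sigma=0$. Since $T$ is strictly positive, some optimal pair satisfies

$$
d(v,\phi(u,s))=a(u,v)+a'(u,s)
$$

for all $s$ and all $(u,v)$ of positive probability. Let $s_u$ minimize $a'(u,\cdot)$, and put $\hat V=\phi(U,s_U)$. This is a function of $U$ alone, so $\hat V-V-S$ and $I(\hat V;V|S)\le C$. Its distortion is at most $D_0$. Since $D_{\rm CR}\ge D_{\rm WZ}$ always holds, $D_{\rm CR}(C)=D_0$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 13.** If $T$ is strictly positive and $D_0>0$, then $\underline\Gamma_\theta(C)=\overline\Gamma_\theta(C)$ for all sufficiently small $\theta$.

*Proof.* Let $\omega_\theta$ attain $\underline\Gamma_\theta(C)$. It suffices to show that $\underline\gamma_\theta=\overline\gamma_\theta$ on its support for small $\theta$.

Keep $\rho$ fixed, and regard the infimum defining $\underline\Gamma_\theta$ as a function of both the rate and the prescribed mean of $\omega$. This function is convex. Since $C>0$, it takes values in $[0,d_{\max}]$ on a neighbourhood of $(C,P_V)$ that does not depend on $\theta$. It therefore has subgradients $(-\lambda_\theta,\mu_\theta)$ at $(C,P_V)$ that are bounded uniformly in $\theta$, with $\lambda_\theta\ge0$.

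The subgradient inequality, applied to a single atom at $\pi$, gives

$$
\Delta_\theta(\pi):=\underline\gamma_\theta(\pi)+\lambda_\theta(\rho(\pi)-C)-\langle\mu_\theta,\pi-P_V\rangle-\underline\Gamma_\theta(C)\ge0 .
$$

The $\omega_\theta$-average of $\Delta_\theta$ is at most zero. Hence $\Delta_\theta$ vanishes on the support of $\omega_\theta$.

Suppose that, along a sequence $\theta\downarrow0$, there are support points $\pi_\theta$ with $\underline\gamma_\theta(\pi_\theta)<\overline\gamma_\theta(\pi_\theta)$. Pass to a subsequence with $(\pi_\theta,\lambda_\theta,\mu_\theta)\to(\pi_*,\lambda,\mu)$. By (19), the function

$$
\Delta(\pi)=b(\pi)+\lambda(\rho(\pi)-C)-\langle\mu,\pi-P_V\rangle-D_0
$$

is nonnegative and vanishes at $\pi_*$. We draw three consequences.

First, $\lambda>0$. Indeed, $b$ vanishes at point masses. If $\lambda=0$, averaging $\Delta$ over the point masses with weights $P_V$ would give $-D_0\ge0$.

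Second, $\pi_*$ has full support. Otherwise, moving mass $x$ to a missing letter would change $\Delta$ by $\lambda x\ln x+O(x)$, which is negative for small $x$. Here we used that $\pi_*T$ is strictly positive.

Third, all Bayes rules for $\pi_*\times T$ have the same cost function $d_\phi$. To see this, replace $b$ in $\Delta$ by the linear function $\pi\mapsto\mathbb E_{\pi\times T}d_\phi$, where $\phi$ is any such rule. The result is still minimized at the interior point $\pi_*$, where $\rho$ is differentiable. These linear functions thus share their value and gradient at $\pi_*$, so they coincide on the simplex. Comparing Bayes rules that differ at a single $s$, and using $T(s|v)>0$, proves the claim.

Fix one such rule $\phi$. Let $Q_\theta$ maximize $\mathbb E_Qd_\phi-\frac1\theta D(Q\|\pi_\theta\times T)$ over laws with the marginals of $\pi_\theta\times T$. Its divergence is at most $\theta d_{\max}$, so $Q_\theta\to\pi_*\times T$. For small $\theta$, every Bayes rule for $Q_\theta$ is therefore a Bayes rule for $\pi_*\times T$. It follows that $\beta(Q_\theta)=\mathbb E_{Q_\theta}d_\phi$. This gives $\underline\gamma_\theta(\pi_\theta)\ge\overline\gamma_\theta(\pi_\theta)$, a contradiction. ∎

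*Proof of Theorem 3.* Independence makes $T$ strictly positive, and $\sigma>0$ implies $D_0>0$. Choose $\theta_0\in(0,\tilde C/d_{\max})$ such that Lemma 13 applies to all $\theta\le\theta_0$.

We have $\underline\Gamma_{\theta_0}(C)>D_0$. Otherwise Lemma 11(a) would give $\underline D(C,E)\le D_0+E/\theta_0$, contrary to (22). Moreover, $\underline\Gamma_\theta(C)$ is nondecreasing in $\theta$, and $\underline D(C,E)\to D_0$ as $E\downarrow0$. So for all small $E$, values $\theta>\theta_0$ play no part in the infimum of Lemma 11(a), and

$$
\underline D(C,E)=\inf_{0<\theta\le\theta_0}\Big[\frac E\theta+\overline\Gamma_\theta(C)\Big]. \tag{23}
$$

The right side is at least $\overline D(C,E)$. Hence $\underline D(C,E)=\overline D(C,E)$.

By independence, $I(U;V|S)=I(U;V)$ for every test channel. Proposition 6 and Lemma 11(b) therefore show that $D^*(E)$ is at most the right side of (23). Together with (3), this proves the theorem. ∎
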